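# Minimax Regret of Distributed Adaptive Prediction with Binary-Valued Observations

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies how a communication network limits adaptive prediction by $n$ sensors that observe a common regression model through binary measurements. The parameter and the regressors are bounded, and the noises are independent, with known densities bounded below over the range of the signal. The communication schedule is known, and messages of unrestricted size travel one edge per step. A two-stage recursive algorithm is constructed. Its expected accumulated regret is bounded in terms of the dimension, the total regressor energy and a generalized width of the causal order of the network. The bound holds on every directed, switching network, under any feedback that travels along the network. For long horizons it is minimax optimal, up to a factor depending only on the noise, on every fixed connected undirected graph, where the width is equivalent to a facility location cost. On every recurrent network it is optimal up to a further factor of order $\log\log n$. On connected vertex-transitive graphs the minimax regret is determined, up to the same noise factor, at every horizon and for arbitrary adapted regressors in the unit ball. It is also shown that, under feedback, regularized least squares on all received data can be polynomially worse than not communicating.

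**Keywords** Adaptive predictor, binary-valued observations, chain decomposition, minimax regret, sensor networks.

## 1 Introduction

Sensors that measure the same unknown system should predict its outputs better together than alone. A prediction, however, has to be made before distant measurements arrive. In a feedback system, earlier errors also influence which outputs have to be predicted next. It is therefore a basic question how much cooperation is worth on a given network.

Several distributed algorithms are known to work without independence or stationarity of the regressors. Xie, Zhang and Guo [1] analyzed distributed least squares (LS) with accurate observations. Zhang, Zhao and Guo [2] introduced a matrix-gain projection algorithm for one binary sensor. Wang, Zhao and Zhang [3] combined the two ideas and proved that a network of binary sensors has accumulated regret $O(\log r_t)$ almost surely without any excitation, where $r_t$ is essentially the total regressor energy. Later work treats tampered observations [4] and growing dimensions [5]. For $n$ sensors and $m$ parameters, the proof in [3] gives a bound of order $mn^2\log r_t$, whereas isolated sensors already achieve $mn\log r_t$. So that bound does not show what the network contributes to prediction.

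The effect of communication delay has mostly been studied in two other settings. In the first, the losses are adversarial. Delay can then be handled by interleaving independent learners [6], and it multiplies the logarithmic regret bounds in [7]. Gossip-based online regression is studied in [8], with each agent judged on the data of all agents. Closest to the present paper, van der Hoeven, Hadiji and van Erven [9] partition a graph into clusters that ignore one another. Gatmiry and Schneider [10] combine learners along chains of a feedback graph and obtain matching bounds for expert advice when that graph is transitive. Adversarial losses contain no independent noise that cooperation could average out.

In the second setting the data are independent and identically distributed. Averaging then makes delay a lower-order cost [11], and Tyurin and Richtárik [12] characterize the time complexity of stochastic optimization on a graph with symmetric delays up to a factor $\log n$. These results do not cover regressors generated by feedback.

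The difficulty in the model of [3] is that the sensors must both average noise and follow regressors that change adaptively. This paper separates the two tasks. A small number of *filters* pool the bits and estimate past outputs. A larger number of *carriers* learn from these estimates and predict new outputs. A capacitated form of Dilworth's theorem [13, 14] fits both kinds of recursion into an arbitrary network. The standing assumptions are bounded signals, independent noises with known densities bounded below, a known schedule and unrestricted messages. The contributions are as follows.

- An explicit upper bound on the expected regret is proved for every sequence of directed graphs, under any feedback that travels along the network. The network enters through one combinatorial function, its $q$-width.
- For long horizons, a matching lower bound is proved for all predictors on every fixed connected undirected graph, for every dimension and energy. The remaining constant depends only on the noise. For recurrent directed or switching networks, the bounds match up to a further factor $O(\log\log n)$, which is absent in high dimension.
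- On a fixed connected undirected graph, the $q$-width is equivalent to a facility location cost. Arbitrary adapted regressors, as in [3], cost at most a logarithm of the diameter, and only a constant on vertex-transitive graphs. For example, with a fixed noise law, the minimax regret of $t$ steps on a cycle has order
$$m\log\big(1+\sqrt{nt}/m\big)+n\min\{t^{1/3},\,m^{1/2},\,n\}.$$
- A high-dimensional closed-loop example shows that LS on all received data, with any fixed regularization, can be polynomially worse than no communication.

Section 2 formulates the problem and presents the algorithm. Section 3 states the results, and Section 4 proves them. Section 5 evaluates the bounds on several networks, and Section 6 lists the questions that remain.

## 2 Problem Formulation

### 2.1 Some Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\|w\|_V^2=w^{\mathrm T}Vw$, and $e_j$ for the coordinate vectors. Let $\mathcal D=\{1,2,4,\dots\}$. Except in Section 5, $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

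A *network* is a deterministic sequence of directed graphs $\mathcal G_1,\mathcal G_2,\dots$ on $\{1,\dots,n\}$, each containing all loops. It is *recurrent* if every finite initial block of the sequence occurs infinitely often. Constant and periodic sequences are recurrent.

An *event* $x=(i,k)$ is sensor $i$ at time $k\ge0$. Let $X$ be the set of all events, and $X_t$ the set of those with $k<t$. The *causal order* $\prec$ is the transitive closure of the relations $(j,k-1)\prec(i,k)$, where $(j,i)$ is an edge of $\mathcal G_k$. A *chain* is a totally ordered set of events.

By a *fixed graph* we always mean a constant sequence given by a connected undirected graph $\mathcal G$, of diameter $D(\mathcal G)$. In that case
$$(j,l)\prec(i,k)\iff k-l\ge\max\{1,\operatorname{dist}(i,j)\}.\tag{1}$$

For $S\subset X$, put
$$N_S(x)=|\{u\in S:u\prec x\}|,\qquad S[q]=\{x\in S:N_S(x)<q\}.$$

**Definition 1** For an integer $q\ge1$, a set $S$ is *$q$-sparse* if $S[q]=S$. The *$q$-width* $M(q)$ is the largest size of a $q$-sparse subset of $X$.

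Thus $M(q)$ is the largest number of measurements that can be made so that each is taken with knowledge of fewer than $q$ of the others. The usual width of the order is $M(1)$. Every $S[q]$ is $q$-sparse, and so is every subset of a $q$-sparse set.

### 2.2 Observation Model

As in [3], sensor $i$ obeys
$$y_{k+1,i}=\varphi_{k,i}^{\mathrm T}\theta+d_{k+1,i},\qquad s_{k+1,i}=I_{\{y_{k+1,i}\le C\}},\qquad k\ge0,\tag{2}$$
where $\theta\in\mathbb R^m$ is unknown and the threshold $C$ is known. For $x=(i,k)$, abbreviate $\varphi_x=\varphi_{k,i}$, $d_x=d_{k+1,i}$ and $s_x=s_{k+1,i}$. Let $\{\mathcal F_k\}$ be a filtration.

**Assumption 1** $\|\theta\|\le1$, and almost surely $\|\varphi_x\|\le1$ and $\sum_{x\in X_t}\|\varphi_x\|^2\le r$, where $r\ge1$ is given.

**Assumption 2** For each $k$, the noises $d_{k+1,1},\dots,d_{k+1,n}$ are $\mathcal F_{k+1}$-measurable, mutually independent, and jointly independent of $\mathcal F_k$. The distribution function $F_i$ of $d_{k+1,i}$ is known. On $[C-1,C+1]$ it has a continuous density $f_i\ge\underline f>0$.

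**Assumption 3** Each $\varphi_x$ is measurable with respect to $\mathcal F_0\vee\sigma(d_u:u\prec x)$.

We also consider the weaker condition used in [3].

**Assumption 3′** Each $\varphi_{k,i}$ is $\mathcal F_k$-measurable.

**Remark 1** Other deterministic bounds on $\theta$ and $\varphi_x$ reduce to Assumption 1 by scaling. The choice $r=nt$ imposes no energy constraint. Under Assumption 3, the regressors may depend on $\theta$, on arbitrary exogenous signals, and on all measurements and predictions that could have reached the sensor. Assumption 3′ also permits physical coupling that is faster than communication. No excitation is assumed. Unlike [3], we require the noises of different sensors to be independent, which is what makes averaging useful.

The *information at* $x$ consists of $\varphi_x$ and all $(\varphi_u,s_u)$ with $u\prec x$. A *predictor* computes from it an estimate $\widehat g_x$ of $\varphi_x^{\mathrm T}\theta$. It may use the network, $t$ and $r$. Its regret at $x$ is
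$$R_x=(\widehat g_x-\varphi_x^{\mathrm T}\theta)^2.$$
For integrable noise, this is the regret, in the sense of [3], of the output prediction $\widehat g_x+\mathbb Ed_x$. The minimax regret is
$$R_t^*(m,r)=\inf_{\widehat g}\ \sup_{\theta,\{\varphi_x\}}\ \mathbb E\sum_{x\in X_t}R_x,\tag{3}$$
where the supremum is taken under Assumptions 1–3. Replacing Assumption 3 by Assumption 3′ defines $R_t^\circ(m,r)\ge R_t^*(m,r)$.

### 2.3 Distributed Two-Stage Algorithm

The algorithm runs on the following deterministic structure.

**Definition 2** A *relay scheme* on $X_t$, with positive integer multiplicities $a,b$, has three parts.

1. A finite family of chains, called *carriers*, such that each event lies on exactly $a$ of them. Repetitions are allowed. If $u$ is not the last event of a carrier, $u^+$ denotes the next event on that carrier.
2. A finite nonempty family of lists of distinct events, called *filters*. If $u\prec v$ occur in the same list, then $u$ comes first.
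3. For every carrier $\gamma$ and every $u\in\gamma$ other than its last event, a set $\Lambda(u,\gamma)$ of $b$ filters. For fixed $u$ these sets are disjoint, and their union is the set of filters that list $u$. In each filter of $\Lambda(u,\gamma)$, every entry $v$ up to and including $u$ satisfies $v\prec u^+$.

The *costs* of the scheme are
$$\mu=\frac{\text{number of carriers}}{a},\qquad \kappa=\frac{\text{number of filters}}{ab}.$$

Let $\Pi_V$ be the projection onto the unit ball in the norm $\|\cdot\|_V$. Write $F_u$ for the distribution function of $d_u$, and put $\nu=\lceil\underline f^{-2}\rceil$.

**Algorithm 1** Distributed Two-Stage Prediction

Choose scales $q_0<\dots<q_J$ in $\mathcal D$ and a relay scheme for each level $j=0,\dots,J$. All events are *active* at level $J$. At level $j$ the following recursions skip inactive events.

1: *Filtering.* Each filter starts from $\vartheta=0$ and $V=\nu q_0I$. At an active entry $u$, it outputs $\varphi_u^{\mathrm T}\vartheta$ and then updates
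$$V^+=V+\varphi_u\varphi_u^{\mathrm T},\qquad \vartheta^+=\Pi_{V^+}\Big\{\vartheta+\underline f^{-1}(V^+)^{-1}\varphi_u\big(F_u(C-\varphi_u^{\mathrm T}\vartheta)-s_u\big)\Big\}.\tag{4}$$

2: *Relaying.* Each carrier $\gamma$ starts from $w=0$ and $U=(q_0/q_j)I$. At an active event $u$, it proposes $\varphi_u^{\mathrm T}w$, and it is *confident* if $\varphi_u^{\mathrm T}U^{-1}\varphi_u\le1$. Unless $u$ is its last event, it then takes the average $z$ of the outputs at $u$ of the filters in $\Lambda(u,\gamma)$ and updates
$$U^+=U+\varphi_u\varphi_u^{\mathrm T},\qquad w^+=w+(U^+)^{-1}\varphi_u(z-\varphi_u^{\mathrm T}w).\tag{5}$$

3: *Fusion.* If at least half of the carriers through an active event $u$ are confident, then $\widehat g_u$ is the average of the confident proposals, and $u$ is inactive at all lower levels. Otherwise $u$ is active at level $j-1$.

**Remark 2** At level 0 every carrier is confident, so every event receives a prediction. The prediction uses only the information at that event. To see this, suppose that the activity of each event at level $j$ is determined by the information there, as it is for $j=J$. By part 3 of Definition 2, the update (5) can be computed at $u^+$. Hence the proposals and the decision in Step 3 at any event $x$ are determined by the information at $x$. Downward induction on $j$ finishes the argument.

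**Remark 3** Recursion (4) is the single-sensor algorithm of [2, 3], and (5) is ordinary recursive LS. Sorting samples into levels by a confidence test is an idea from linear bandits [15].

## 3 Main Results

Put $W(q)=M(\nu q)$ and $K(q)=W(q)/q$. Define $\Psi(m,r)=A+B$, where
$$A=\max_{q\in\mathcal D,\ q\le m}\min\Big\{W(q),\frac rq\Big\},\qquad B=\sum_{q\in\mathcal D,\ q>m}\frac{\min\{mW(q),r\}}{q}.\tag{6}$$
The term $A$ is the cost of learning $q$ coordinates of size $q^{-1/2}$ one after another. The term $B$ is the cost of refining all $m$ coordinates.

**Theorem 1** *Under Assumptions 1–3, for every network and all $m,t,r\ge1$,*
$$R_t^*(m,r)\lesssim\Psi(m,r).$$
*The bound is attained by Algorithm 1 with suitable scales and schemes, or by the zero predictor when $r\le W(1)$.*

For a fixed graph, define
$$\rho_i(q)=\min\{k:N_X((i,k))\ge q\},\qquad \Phi(q)=\min_{\emptyset\ne Z\subset\{1,\dots,n\}}\Big\{q|Z|+\sum_{i=1}^n\big(1+\operatorname{dist}(i,Z)\big)\Big\}.$$
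Here $\rho_i(q)\ge1$ is the time sensor $i$ needs to learn of $q$ measurements. The number $\Phi(q)$ is the cost of opening facilities at price $q$ each and connecting every sensor to one of them. Let $\beta=\sup_q\max_{i,j}\rho_i(q)/\rho_j(q)$. On a vertex-transitive graph, $\beta=1$.

**Theorem 2** *On every fixed graph, $\beta\le1+D(\mathcal G)$ and*
$$\sum_i\rho_i(q)\le M(q)\le2\Phi(q)\le10\sum_i\rho_i(q).\tag{7}$$
*Moreover, under Assumptions 1, 2 and 3′,*
$$R_t^\circ(m,r)\lesssim(1+\log\beta)\,\Psi(m,r).$$

The lower bounds involve the constant
$$\chi=1+\nu\max_i\ \sup_{|z-C|\le1/2}\frac{f_i(z)^2}{F_i(z)(1-F_i(z))}.$$
It is finite by Assumption 2. For $N(0,\sigma^2)$ noise with $\sigma\ge\max\{1,|C|\}$, we have $\nu\asymp\sigma^2$ and $\chi\asymp1$.

**Theorem 3** *Let Assumption 2 hold, let the network be recurrent, and let $m,r\ge1$. For all sufficiently large $t$,*
$$R_t^*(m,r)\gtrsim\frac{\Psi(m,r)}{\chi\log\log(16n)}.$$
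*The factor $\log\log(16n)$ can be omitted if the network is a fixed graph, or if $r\le mW(m)$. On a vertex-transitive fixed graph, $R_t^*(m,nt)\gtrsim\Psi(m,nt)/\chi$ for every $t\ge1$. All these bounds hold even when the supremum in (3) is restricted to deterministic regressors that do not depend on $\theta$.*

The three theorems combine as follows.

**Corollary 1** *Let Assumption 2 hold. On every fixed graph, for all $m,r\ge1$ and all sufficiently large $t$,*
$$\chi^{-1}\Psi(m,r)\lesssim R_t^*(m,r)\lesssim\Psi(m,r),$$
*and $W(q)$ may be replaced by $\Phi(\nu q)$ in (6). If the graph is vertex-transitive, then for all $m,t\ge1$,*
$$\chi^{-1}\Psi(m,nt)\lesssim R_t^*(m,nt)\le R_t^\circ(m,nt)\lesssim\Psi(m,nt).$$

**Remark 4** In the situations of Corollary 1, feedback changes the minimax regret by at most a factor of order $\chi$. The proof of Theorem 3 uses the observations only through their Fisher information. For the Gaussian noise above, it therefore also applies when $y_{k+1,i}$ is observed exactly. In that case binary sensors are within an absolute constant of accurate sensors, uniformly in the graph and the dimension.

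The last result explains why the algorithm does not simply pool all data. Let $C=0$ and let the noise be uniform on $[-1,1]$. Then $1-2s_u$ has conditional mean $\varphi_u^{\mathrm T}\theta$, and regularized LS on all received data gives
$$\widehat g_x=\varphi_x^{\mathrm T}\Big(\lambda I+\sum_{u\prec x}\varphi_u\varphi_u^{\mathrm T}\Big)^{-1}\sum_{u\prec x}\varphi_u(1-2s_u).\tag{8}$$

**Theorem 4** *Consider this model on a fixed graph. Let $p\ge1$ be an integer, $m\ge p^2$ and $r=2p^2$, and let $t$ be sufficiently large. For every $\lambda>0$ there are a parameter and regressors satisfying Assumptions 1 and 3 for which (8), with or without truncation to $[-1,1]$, has*
$$\mathbb E\sum_{x\in X_t}R_x\ge\tfrac1{16}\min\{p^2,M(p)\}.$$

Example 4 below compares this with the optimal regret and with that of isolated sensors.

## 4 Proofs of the Main Results

We begin with three lemmas on the causal order.

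**Lemma 1** (i) *$M$ is nondecreasing, $q\le M(q)\le nq$, and $M(q+q')\le M(q)+M(q')$. In particular, $K$ is nonincreasing on $\mathcal D$.*

(ii) *For each integer $Q\ge1$ there is a set $S$ with $|S|\le M(Q)$ and $|S[q]|\ge qM(Q)/(2Q)$ for $1\le q\le Q$.*

*Proof* Monotonicity is clear. The events of one sensor form a chain, and a chain is $q$-sparse exactly when it has at most $q$ events. This gives $q\le M(q)\le nq$.

Let $T$ be finite and let $x\in T$ have $N_T(x)\ge l$. The $l$ earliest predecessors of $x$ in $T$ belong to $T[l]$, by transitivity. Hence
$$N_{T\setminus T[l]}(x)\le N_T(x)-l.\tag{9}$$
So a $(q+q')$-sparse set $T$ splits into the $q$-sparse set $T[q]$ and a $q'$-sparse remainder. This proves (i).

For (ii), take a $Q$-sparse set $T$ of size $M(Q)$. Put $g(l)=|T[l]|-lM(Q)/(2Q)$ for $0\le l\le2Q$. Since $g(0)=0$ and $g\ge0$ on $[Q,2Q]$, the minimum of $g$ is attained at some $l\le Q$. Let $S=T\setminus T[l]$. By (9) and $g(l+q)\ge g(l)$,
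$$|S[q]|\ge|T[l+q]|-|T[l]|\ge qM(Q)/(2Q).\qquad∎$$

For $q=1$ the next lemma is Dilworth's theorem [13]. Its proof adds capacities to Fulkerson's argument [14].

**Lemma 2** *For every $q\ge1$ there is a family of at most $qM(q)$ chains in $X_t$ such that each event lies on exactly $q$ chains, and each pair of events is consecutive on at most one chain.*

*Proof* Let $N=|X_t|$. Form a flow network with two copies $x',x''$ of each event. Join the source to each $x'$, and each $x''$ to the sink, with capacity $q$. Join $u'$ to $x''$ with capacity 1 whenever $u\prec x$.

Given a cut, let $T_1$ be the set of $u$ with $u'$ on the source side, and $T_2$ the set of $x$ with $x''$ on the sink side. Put $S=T_1\cap T_2$. Since $|T_1|+|T_2|\le N+|S|$, the capacity of the cut is at least
$$q(2N-|T_1|-|T_2|)+\sum_{x\in S}N_S(x)\ge qN-\sum_{x\in S}\big(q-N_S(x)\big)\ge qN-q|S[q]|\ge qN-qM(q).$$
By the integral max-flow min-cut theorem, there is a set of at least $qN-qM(q)$ pairs $u\prec x$ in which each event occurs at most $q$ times as the first member and at most $q$ times as the second.

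Now make $q$ copies of each event. For each selected pair, join a copy of $u$ having no outgoing arc to a copy of $x$ having no incoming arc. The $qN$ copies split into directed paths. Their number is $qN$ minus the number of arcs, hence at most $qM(q)$. These paths are the required chains. ∎

**Lemma 3** *For every $q\ge1$ there is a relay scheme on $X_t$ with $\mu\le M(q)$ and $\kappa\le4M(q)/q$.*

*Proof* Take $a=b=q$, and use the chains of Lemma 2 as carriers. Apply Lemma 2 again with $2q$, and call the resulting chains *tracks*. There are at most $2qM(2q)\le4qM(q)$ tracks, and each will give one filter. The *entry point* of a track for $u$ is its first event $x$ with $u\prec x$, if there is one.

Fix $u$. Let $v_1,\dots,v_p$, with $p\le q$, be its next events on those carriers $\gamma_1,\dots,\gamma_p$ on which it is not last. They are distinct by Lemma 2. Number them in nondecreasing order of time. Choose $x_l$ successively as a minimal element of
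$$\{x:u\prec x\preceq v_l\}\setminus\{x_1,\dots,x_{l-1}\}.$$
This set contains $v_l$, because $x_{l'}\preceq v_{l'}$ and $v_l\not\preceq v_{l'}$ for $l'<l$.

By minimality, every $v$ with $u\prec v\prec x_l$ is one of $x_1,\dots,x_{l-1}$. Each such $v$ immediately precedes $x_l$ on at most one track. So at least $q$ of the $2q$ tracks through $x_l$ have $x_l$ as their entry point for $u$. Let $\Lambda(u,\gamma_l)$ consist of $q$ of them. These sets are disjoint because the $x_l$ are distinct.

For each track, list the events assigned to it in the order of their entry points, breaking ties chronologically. If $u\prec v$, the entry point for $u$ is not later than that for $v$, so the list respects $\prec$. For a track in $\Lambda(u,\gamma_l)$, every listed event up to and including $u$ strictly precedes $x_l$, and $x_l\preceq v_l$. Thus Definition 2 holds. ∎

Next we record the structure of $\Psi$. Let $q_-$ be the least element of $\mathcal D$ greater than $m$. Let $q_+$ be the least $q\in\mathcal D$ with $q\ge q_-$ and $mW(q)\ge r$. Then
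$$B=B'+\frac{2r}{q_+},\qquad B'=m\sum_{q\in\mathcal D,\ q_-\le q<q_+}K(q).$$

*Case I: $q_+=q_-$.* This case includes $r\le mW(m)$. Let $q_*\le q_-$ be the least $q\in\mathcal D$ with $qW(q)\ge r$. If $q_*=1$, then $A=r$. Otherwise $q_*/2\le m$, and
$$A\ge W(q_*/2)\ge W(q_*)/2\ge r/(2q_*).\tag{10}$$
In both subcases $B\le2r/q_*\le4A$.

*Case II: $q_+>q_-$.* Here $r/q_+\le mK(q_+)\le mK(q_+/2)\le B'$, so
$$B'\le B\le3B'.\tag{11}$$

### 4.1 Proof of Theorem 1

The first lemma is the Lyapunov estimate of [2, 3], taken in expectation and along a list that need not be chronological.

**Lemma 4** *Let Assumptions 1 and 2 hold. Run (4) along a filter from $\vartheta=0$ and $V=\lambda I$, the activity of each entry being determined by the information there. Suppose that Assumption 3 holds, or that Assumption 3′ holds and the list is chronological. Let $\delta_u=\varphi_u^{\mathrm T}(\vartheta-\theta)$ be the error of the output at $u$. Then*
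$$\mathbb E\sum_u\delta_u^2\le\lambda+\nu m\log\Big(1+\frac{\mathbb E\sum_u\|\varphi_u\|^2}{m\lambda}\Big),$$
*where both sums run over the active entries.*

*Proof* Consider the entry $u=(i,k)$. We first find a $\sigma$-algebra $\mathcal H_u$, independent of $d_u$, that determines the current state, $\varphi_u$ and the activity of $u$. Under Assumption 3, take $\mathcal H_u=\mathcal F_0\vee\sigma(d_v:v\ne u)$. This works because no earlier entry $v$ satisfies $u\preceq v$. In the chronological case, take $\mathcal H_u=\mathcal F_k\vee\sigma(d_{k+1,j}:j\ne i)$.

Let $u$ be active, and put $\varepsilon_u=F_u(C-\varphi_u^{\mathrm T}\vartheta)-s_u$. Then $|\varepsilon_u|\le1$. Since $\vartheta$ and $\theta$ lie in the unit ball,
$$\delta_u\,\mathbb E[\varepsilon_u\mid\mathcal H_u]=\delta_u\big[F_u(C-\varphi_u^{\mathrm T}\vartheta)-F_u(C-\varphi_u^{\mathrm T}\theta)\big]\le-\underline f\,\delta_u^2.$$
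The projection does not increase the $V^+$-distance to $\theta$, so
$$\|\vartheta^+-\theta\|_{V^+}^2\le\|\vartheta-\theta\|_V^2+\delta_u^2+2\underline f^{-1}\delta_u\varepsilon_u+\nu\,\varphi_u^{\mathrm T}(V^+)^{-1}\varphi_u.$$
Also,
$$\varphi_u^{\mathrm T}(V^+)^{-1}\varphi_u=1-\frac{\det V}{\det V^+}\le\log\frac{\det V^+}{\det V}.$$
Summing and taking expectations gives $\mathbb E\sum\delta_u^2\le\lambda+\nu\,\mathbb E\log\det(V_{\rm final}/\lambda)$. The arithmetic-geometric mean inequality for the eigenvalues and Jensen's inequality complete the proof. ∎

The next lemma is deterministic, so the errors of the filter outputs may be biased and dependent. Its first assertion is a robustness property of LS of the kind studied in [16].

**Lemma 5** *Let $\|\theta\|\le1$ and $\|\varphi_u\|\le1$. Run (5) from $w=0$ and $U=\tau I$, where $0<\tau\le1$, with arbitrary values $z_u=\varphi_u^{\mathrm T}\theta+\eta_u$. Then*
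$$\sum_{u\ \mathrm{confident}}\big(\varphi_u^{\mathrm T}(w-\theta)\big)^2\le4\tau+6\sum_u\eta_u^2,$$
*and at most $2m\log_2(2/\tau)$ steps are not confident.*

*Proof* Completing the square gives
$$\|\theta-w\|_U^2+\eta_u^2=\|\theta-w^+\|_{U^+}^2+\frac{(z_u-\varphi_u^{\mathrm T}w)^2}{1+\varphi_u^{\mathrm T}U^{-1}\varphi_u}.$$
Hence the sum of $(z_u-\varphi_u^{\mathrm T}w)^2$ over confident steps is at most $2\tau+2\sum\eta_u^2$. The first assertion follows from $(\varphi_u^{\mathrm T}(w-\theta))^2\le2(z_u-\varphi_u^{\mathrm T}w)^2+2\eta_u^2$.

Let $U'\le U$ be the matrix obtained by updating only at steps that are not confident. Each such step at least doubles $\det U'$. If there are $m\xi$ of them, then $2^{m\xi}\le(1+\xi/\tau)^m$. Thus $2^\xi\le(1+\xi)/\tau\le2^{1+\xi/2}/\tau$, which gives $\xi\le2\log_2(2/\tau)$. ∎

**Lemma 6** *Let Assumptions 1 and 2 hold, and let $h\ge1$. Suppose that for each $q\in\mathcal D$ there is a relay scheme on $X_t$ with $\mu\le hW(q)$ and $\nu\kappa\le hK(q)$. Then some predictor has expected accumulated regret $\lesssim h\Psi(m,r)$ under Assumption 3. If all lists are chronological, the same holds under Assumption 3′.*

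*Proof* At level $j$, use the scheme for $q_j$. Write $K_j=K(q_j)$. Let $r_j$ be an almost sure deterministic bound on the energy of the events active at level $j$. Let $E_j$ be the expected total regret of the events whose prediction is made at that level.

*Step 1: one level.* By convexity, the regret of such an event is at most $2/a$ times the sum of the squared errors of its confident proposals. Apply Lemma 5 to each carrier. At its last event we may put $\eta_u=0$, since that update is never used. Every other $\eta_u$ is an average of $b$ filter errors, and each filter error is used exactly once. Therefore
$$E_j\le8\mu\frac{q_0}{q_j}+\frac{12}{ab}\sum_{\text{filters}}\mathbb E\sum_u\delta_u^2.$$
There are $ab\kappa$ filters, and their active entries have total energy at most $ab\,r_j$. Lemma 4 and concavity give
$$E_j\le8\mu\frac{q_0}{q_j}+12\nu\kappa\Big[q_0+m\log\Big(1+\frac{r_j}{\nu\kappa mq_0}\Big)\Big].$$
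Since $z\log(1+c/z)$ is nondecreasing in $z>0$ for $c\ge0$,
$$E_j\le20hK_jq_0+12hK_jm\log\Big(1+\frac{r_j}{hK_jmq_0}\Big).\tag{12}$$

*Step 2: Case I.* If $q_*=1$, the zero predictor has regret at most $r=A$. Otherwise take $J=0$ and $q_0=q_*$. By (12) and (10),
$$E_0\le20hW(q_*)+12r/q_*\le64hA.$$

*Step 3: Case II.* Take $q_0=q_-\le2m$. Let $q_{j+1}$ be the least $q\in\mathcal D$ with $q>q_j$ such that $K(q)\le K_j/2$ or $q=q_+$. Define $J$ by $q_{J+1}=q_+$, and use the levels $0,\dots,J$. Put $\ell_j=\log_2(q_j/q_0)$.

For $j<J$, an event is active at level $j$ only if more than half of its carriers at level $j+1$ are not confident. By Lemma 5, the number of such events is at most
$$2\cdot hW(q_{j+1})\cdot2m(1+\ell_{j+1}).$$
We take this number as $r_j$. At the top level we take $r_J=r\le mW(q_{J+1})$. Since $W(q_{j+1})\le K_jq_{j+1}$, for every $j\le J$ we have
$$\frac{r_j}{hK_jmq_0}\le4(1+\ell_{j+1})2^{\ell_{j+1}}.$$
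As $\ell_{j+1}\ge1$, inequality (12) yields $E_j\lesssim hmK_j\ell_{j+1}$.

Finally, $K_{j+1}\le K_j/2$ for $j<J$, and $K(q)>K_j/2$ for dyadic $q\in[q_j,q_{j+1})$. Thus
$$\sum_{j=0}^JK_j\ell_{j+1}=\sum_{l=0}^J(\ell_{l+1}-\ell_l)\sum_{j=l}^JK_j\le2\sum_{l=0}^J(\ell_{l+1}-\ell_l)K_l\le\frac{4B'}m.$$
Hence $\sum_jE_j\lesssim hB$. ∎

*Proof of Theorem 1* Lemma 3, applied with $\nu q$ in place of $q$, gives the hypothesis of Lemma 6 with $h=4$. ∎

### 4.2 Proof of Theorem 2

The greedy choice of centers below is that of Mettu and Plaxton [17]. The comparison of facility location cost with a sum of radii is due to Bădoiu, Czumaj, Indyk and Sohler [18].

Fix $q$ and write $\rho_i=\rho_i(q)$. The $q$-sparse set $X[q]$ consists of the events $(i,k)$ with $k<\rho_i$. Hence
$$\sum_i\rho_i=|X[q]|\le M(q).\tag{13}$$
Since $(j,k)\preceq(i,k+\operatorname{dist}(i,j))$, we have $\rho_i\le\rho_j+\operatorname{dist}(i,j)$. In particular, $\beta\le1+D(\mathcal G)$.

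To bound $M(q)$, take any nonempty $Z$ and any $q$-sparse set $S$. Assign each sensor to a nearest center in $Z$, and put $\Delta_i=\operatorname{dist}(i,Z)$. Among the events of $S$ in one cell, choose $x=(i,k)$ maximizing $k-\Delta_i$, and call the maximum $T$. Every event $(j,l)$ of $S$ in that cell satisfies either $l+\Delta_j<T$ or $|l-T|\le\Delta_j$. Events of the first kind precede $x$ by (1), so there are fewer than $q$ of them. Sensor $j$ has at most $2\Delta_j+1$ events of the second kind. Summing over cells and minimizing over $Z$ gives $M(q)\le2\Phi(q)$.

Now scan the sensors in nondecreasing order of $\rho_i$. Put $i$ into $Z$ if the closed ball of radius $\rho_i$ around it is disjoint from the balls already selected. Then $\operatorname{dist}(i,Z)\le2\rho_i$ for all $i$. For $z\in Z$, relation (1) gives
$$q\le N_X((z,\rho_z))\le\sum_{j:\,\operatorname{dist}(z,j)\le\rho_z}\big(\rho_z-\operatorname{dist}(z,j)+1\big)\le2\sum_{j:\,\operatorname{dist}(z,j)\le\rho_z}\rho_j.$$
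The balls are disjoint, so $q|Z|\le2\sum_j\rho_j$. Hence $\Phi(q)\le5\sum_j\rho_j$, which proves (7).

It remains to construct chronological schemes. Split each cell of this $Z$ into at most $1+\log_2\beta$ clusters, within each of which the $\rho_i$ differ by at most a factor of 2. For a cluster $P$, let $L_P$ be the larger of 1 and its diameter in the metric of $\mathcal G$. Then $L_P\le8\rho_i$ for every $i\in P$.

Take $a=b=1$. The carriers are the events of one sensor $i\in P$ whose times lie in one residue class modulo $L_P$. Each cluster has one filter, which lists chronologically those of its events that are not last on their carriers. All events of $P$ with time at most $k$ precede $(i,k+L_P)$, so this is a relay scheme. Its costs satisfy
$$\mu\le8\sum_i\rho_i\le8M(q),\qquad\kappa\le(1+\log_2\beta)|Z|\le2(1+\log_2\beta)M(q)/q.$$
Replace $q$ by $\nu q$ and apply Lemma 6 with $h=8(1+\log_2\beta)$. ∎

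### 4.3 Proof of Theorem 3

We use the van Trees inequality [19] in the following form. Let a scalar $\zeta$ have a $C^1$ density on a compact interval, vanishing at the endpoints, with Fisher information $I_0$. Let an observation take finitely many values, with positive probabilities that are $C^1$ in $\zeta$ and with Fisher information at most $I_1$. Then every estimator satisfies $\mathbb E(\widehat\zeta-\zeta)^2\ge1/(I_0+I_1)$. The same inequality holds for Gaussian observations, as used in Remark 4.

For finite $S\subset X$ and $p\ge1$, put
$$H_p(S)=\sum_{x\in S}\frac1{p+N_S(x)/\nu}.$$
The sum of $1/q$ over dyadic $q\ge\max\{p,N/\nu\}$ is at most $4/(p+N/\nu)$. Therefore
$$H_p(S)\ge\frac14\sum_{q\in\mathcal D,\ q\ge p}\frac{|S[\nu q]|}{q}.\tag{14}$$

**Lemma 7** *Let the network be recurrent, let $1\le p\le m$ be an integer, and let $p|S|\le4r$. For all sufficiently large $t$,*
$$R_t^*(m,r)\ge\frac{p\,H_p(S)}{40\chi}.$$
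*On a fixed graph with $S\subset X_k$, it suffices that $t\ge pk$.*

*Proof* By recurrence, there are $p$ time translates of $S$ in disjoint time intervals, each with the same internal causal order as $S$. On a fixed graph they can be placed consecutively. Use the regressor $e_j/2$ on the $j$th translate, and zero elsewhere. The energy is $p|S|/4\le r$.

Let $\theta_1,\dots,\theta_p$ be independent with density $\sqrt p\cos^2(\pi\sqrt p\,z/2)$ on $|z|\le p^{-1/2}$, and let the other coordinates be zero. Then $\|\theta\|\le1$ and $I_0=\pi^2p$.

Consider the copy of $x\in S$ in the $j$th translate. Exactly $N_S(x)$ of the bits available there depend on $\theta_j$, and each has Fisher information at most $\chi/(4\nu)$. The remaining data are independent of $\theta_j$ and these bits, so we may condition on them. Applied to the estimator $2\widehat g_x$, the van Trees inequality gives
$$\mathbb ER_x\ge\frac1{4\pi^2p+\chi N_S(x)/\nu}\ge\frac1{40\chi\,(p+N_S(x)/\nu)}.$$
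Sum over all copies, and bound the average over $\theta$ by the supremum. ∎

*Proof of Theorem 3* Write $R^*=R_t^*(m,r)$. In Steps 1–3, $t$ is large enough for the finitely many applications of Lemma 7.

*Step 1: the term $A$.* The maximum defining $A$ is attained at some $q\le r$, because the term $q=1$ is at least 1. Choose a $\nu q$-sparse set $S$ of size $\lceil A\rceil\le2r/q$. Then $qH_q(S)\ge|S|/2$, and Lemma 7 with $p=q$ gives $\chi R^*\gtrsim A$. This settles Case I, where $\Psi\le5A$. In Case II it remains, by (11), to bound $B'$.

*Step 2: fixed graphs.* Take $S=X[\nu q_+/2]$. Then $m|S|\le mW(q_+/2)<r$. This set contains all predecessors of its elements, so $S[\nu q]=X[\nu q]$ for dyadic $q<q_+$. By (7) and (13), $|X[\nu q]|\ge W(q)/10$. Now (14) gives $mH_m(S)\ge B'/40$, and hence $\chi R^*\gtrsim B'$.

*Step 3: recurrent networks.* For dyadic $q\in[q_-,q_+)$, let $S_q$ be the set from Lemma 1(ii) with $Q=\nu q$. Then $|S_q|\le W(q)<r/m$, and by (14),
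$$H_p(S_q)\ge\frac{K(q)}8\,\big|\{q'\in\mathcal D:p\le q'\le q\}\big|.\tag{15}$$
In particular, Lemma 7 gives
$$mK(2^\ell q_-)\lesssim\frac{\chi R^*}{\ell+1}\qquad\text{whenever }2^\ell q_-<q_+.\tag{16}$$
Put $L=\lceil\log_2(2n)\rceil$. By (16), the terms of $B'$ with $\ell<2L$ have sum $\lesssim\chi R^*\log\log(16n)$.

If any terms remain, put $\sigma_j=2^{2Lj}q_-$, and let $j_*\ge1$ be the largest index with $\sigma_{j_*}<q_+$. Form $S$ by placing order-preserving translates of $S_{\sigma_1},\dots,S_{\sigma_{j_*}}$ in successive time intervals. Put $p_j=2^{-L}\sigma_j>m$. The translates before the $j$th have total size at most $2n\nu\sigma_{j-1}\le\nu p_j$. In particular,
$$|S|\le\nu\sigma_{j_*}+W(\sigma_{j_*})\le2W(\sigma_{j_*})<2r/m.$$
For $x$ in the $j$th translate, $m+N_S(x)/\nu\le2\big(p_j+N_{S_{\sigma_j}}(x)/\nu\big)$. By (15) and the monotonicity of $K$,
$$H_m(S)\ge\frac12\sum_{j=1}^{j_*}H_{p_j}(S_{\sigma_j})\ge\frac L{16}\sum_{j=1}^{j_*}K(\sigma_j)\ge\frac1{32}\sum_{q\in\mathcal D,\ \sigma_1\le q<q_+}K(q).$$
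By Lemma 7, the remaining terms of $B'$ have sum $\lesssim\chi R^*$.

*Step 4: vertex-transitive graphs.* Let $t\ge1$ be arbitrary and $r=nt$. All $\rho_i$ equal one function $\rho$. For an integer $p\le\min\{m,t\}$, take $S=X_{\lfloor t/p\rfloor}$. By (7),
$$|S[\nu q]|=n\min\{\rho(\nu q),\lfloor t/p\rfloor\}\ge\tfrac1{10}\min\{W(q),nt/p\}.$$
Lemma 7 and (14) give
$$\chi R^*\gtrsim\sum_{q\in\mathcal D,\ q\ge p}\frac{\min\{pW(q),nt\}}q.$$
Dyadic choices of $p$ cover the terms of $A$ with $q\le t$. If $m\le t$, the choice $p=m$ covers $B$. The terms of $A$ with $q>t$ are at most $n$, and $B\le2n$ if $m>t$. These are covered by $p=1$, because $W(1)\ge|X_1|=n$.

The regressors in Lemma 7 are deterministic and do not depend on $\theta$, which proves the last assertion. ∎

### 4.4 Proof of Theorem 4

Suppose first that $\lambda\ge p$. Take $\theta=e_1$. Use the regressor $e_1$ on a $p$-sparse set of size $\min\{p^2,M(p)\}$, and zero elsewhere. At an event with $N<p$ predecessors in this set, (8) is at most $N/(\lambda+N)\le1/2$. So each regret is at least $1/4$.

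Now suppose that $\lambda<p$. Take $\theta=0$ and $q=\lceil\lambda\rceil\le p$. The variables $1-2s_u$ are then independent symmetric signs. Choose $b=\lfloor p^2/q^2\rfloor$ disjoint blocks of $q^2$ coordinates, and treat the blocks one after another. All regressors not specified below are zero.

For a given block, sensor 1 first uses each of its coordinate vectors once. The observed signs form a vector $qv$ with $\|v\|=1$, supported on the block. After $n$ more steps, these measurements precede every event. Then use the regressor $v$ on a translate of a $q$-sparse set. This respects Assumption 3.

Consider an event with $N<q$ predecessors in this set, and let $\Sigma$ be the sum of their signs. The matrix in (8) is block diagonal, and on this block it equals $(\lambda+1)I+Nvv^{\mathrm T}$. Thus
$$\widehat g_x=\frac{q+\Sigma}{\lambda+1+N}.$$
The denominator is at most $2q$, and $\Sigma\ge0$ with probability at least $1/2$. Hence $\mathbb ER_x\ge1/8$, also after truncation.

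Choose the sparse sets with total size $\min\{p^2,bM(q)\}$. The total energy is then at most $2p^2$. By Lemma 1, $M(p)\le\lceil p/q\rceil M(q)\le2bM(q)$, and the bound follows. Only finitely many constructions occur as $\lambda$ varies, so one horizon suffices. ∎

## 5 Examples

In this section all sensors have one fixed noise law, on which the implied constants may depend. Then $W\asymp M$ by Lemma 1. Put
$$R_0(m,r)=m\log\big(1+\sqrt r/m\big).$$
If $M(q)=q$, then $A\asymp\min\{m,\sqrt r\}$ and $B\asymp m\log(1+r/m^2)$. So $\Psi\asymp R_0$, the regret of one sensor that handles all the data. If $W$ is a sum of two functions, (6) is within a factor of 2 of the sum of the two corresponding expressions.

**Example 1** (Vertex-transitive graphs) By (1), $N_X((i,k))$ is the sum of the volumes of the balls of radii $1,\dots,k$ around $i$. For the graphs below, (7) therefore gives $M(q)\asymp q+n\,g(q)$, with $g$ as listed. In each case $\sum_{q\in\mathcal D,\,q>m}m\,g(q)/q\lesssim g(m)$, so the contribution of $ng$ to $B$ is dominated by its contribution to $A$. Corollary 1 yields, for all $m,t\ge1$,
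$$R_t^*(m,nt)\asymp R_t^\circ(m,nt)\asymp R_0(m,nt)+nP.$$

| Graph | $g(q)$ | Cost $P$ per sensor |
|---|---|---|
| Complete graph | $1$ | $1$ |
| Vertex-transitive bounded-degree expander | $\log(2\min\{q,n\})$ | $\log(2\min\{t,m,n\})$ |
| $D$-dimensional torus with equal sides | $\min\{q^{1/(D+1)},n^{1/D}\}$ | $\min\{t^{1/(D+2)},m^{1/(D+1)},n^{1/D}\}$ |

The constants also depend on $D$, or on the degree and expansion. The cycle is the case $D=1$.

**Example 2** (Arbitrary fixed graphs) Connectedness gives $N_X((i,k))\gtrsim k\min\{k,n\}$. Hence $M(q)\lesssim q+n\min\{\sqrt q,n\}$, and
$$R_t^*(m,r)\lesssim R_0(m,r)+n\min\{\sqrt m,n\}.$$
Under Assumption 3, the network thus contributes only an additive term that does not grow with time. The spectral gap does not determine this term. Two equal cliques joined by one edge have a random-walk spectral gap $O(n^{-2})$, but $\Phi(q)\le q+4n$. They satisfy the same bound as the complete graph, which can be smaller than the regret of an expander by a factor of order $\log n$.

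**Example 3** (Periodic fusion) Let $\mathcal G_k$ be complete when $T$ divides $k$, and contain only loops otherwise. A $q$-sparse set has at most $n\min\{q,T\}$ events in the last period that it meets, and fewer than $q$ before that period. Initial segments give matching lower bounds, so $M(q)\asymp q+n\min\{q,T\}$. For $n\le r\le m$ and large $t$, Theorems 1 and 3 give
$$R_t^*(m,r)\asymp\sqrt r+\min\{nT,\sqrt{nr}\}.$$

**Example 4** (Pooling under feedback) Consider the model of Theorem 4 on a cycle, with $p=\lceil n^{3/4}\rceil$, $m=p^2$, $r=2p^2$ and large $t$.

- The minimax regret has order $n^{7/6}$, by Corollary 1. The maximum in $A$ occurs at $q\asymp n^{1/3}$.
- Isolated sensors running (4) with $\lambda=\sqrt{r/n}$ have regret at most $n\lambda+\nu r/\lambda\lesssim n^{5/4}$, by Lemma 4.
- The pooled predictor (8) has worst-case regret $\gtrsim n^{11/8}$ for every $\lambda$, by Theorem 4.

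The cause is that pooling gives all sensors a common estimation error, which feedback can then excite at all of them at once.

## 6 Concluding Remarks

Under Assumptions 1–3, the long-horizon minimax regret of distributed prediction with binary sensors has been determined on every fixed connected undirected graph, up to a factor depending only on the noise. It is governed by the $q$-width of the causal order. The same upper bound holds on all directed and switching networks.

Two gaps remain. It is not settled whether the factor $\log\log(16n)$ in Theorem 3 is needed for general recurrent networks. Nor is it settled whether the factor $1+\log\beta$ in Theorem 2 is needed when feedback is faster than communication. The results concern expected regret, and the algorithm uses a known schedule, horizon and energy bound, with messages of unrestricted size. It would be valuable to know which of these requirements can be removed without changing the order of the regret.
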